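# Realizing Derivative Feedback of Any Order With a Single Scalar Variable, With Application to Hybrid Tracking on $SO(3)$ and $SE(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a control-affine plant whose input does not appear in the first $r-1$ derivatives of its output $y\in\mathbb R^p$. We prove that, under Lipschitz assumptions on the plant, every $C^1$ feedback $u=\kappa(y,\dot y,\dots,y^{(r-1)})$ with $\kappa(0)=0$ can be approximated, on compact sets and in an averaged sense, by a controller that measures only $y$ and has one scalar state. This holds for all $p$ and $r$. The controller is time-invariant and locally Lipschitz, and it uses no clock, delay or jump. If $\kappa$ is exponentially stabilizing on a compact set, the controller recovers its trajectories, overshoot and decay rate there to any accuracy. For linear plants and linear $\kappa$ the result is global. In particular, a chain of $r$ integrators is globally exponentially stabilized by a globally Lipschitz controller of order one, whereas a $C^1$ controller needs order at least $r-1$. If resets are allowed, the same scalar can also carry a synergistic switching logic. This yields velocity-free tracking on $SO(3)$ and $SE(3)$ with nearly the exponential estimate of the full-state design, from every attitude and from prescribed bounded sets of positions and velocities.

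## I. Introduction

Continuous feedback cannot globally stabilize an attitude [2]. Synergistic hybrid controllers overcome this obstruction by switching among potential functions [3], [4]. Wang and Tayebi [1] showed that one scalar variable, which flows and is reset into a finite set, can replace the family of potentials on $SO(3)$ and $SE(3)$. This economy is lost when the velocity is not measured. Following [5], their velocity-free controller adds an auxiliary attitude and a second scalar, so that its state lies in $SO(3)\times\mathbb R^2$. A recent velocity-free extension to networks is given in [6]. It is natural to ask whether one scalar variable can also replace the missing velocities and, more generally, any number of missing derivatives.

The standard constructions suggest that it cannot. Approximate differentiation uses one filter per degree of freedom [7]. High-gain observers give semi-global stabilization [8] and recover the trajectories of state feedback [9]. For $p$ outputs of relative degree $r$ they use $pr$ states, or $p(r-1)$ in reduced form. For a known linear plant whose state is $(y,\dots,y^{(r-1)})$, the theorem of Brasch and Pearson [10] gives a compensator of order at most $r-1$, and no linear controller does better on a chain of integrators. Other designs replace filter states by a clock [11], [12], a timed automaton [13], or a delay line [14]. To the best of our knowledge, no continuous time-invariant construction is known whose order is independent of both $p$ and $r$.

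*Contributions:* We show that order one suffices for control-affine plants with Lipschitz data, and for $C^1$ feedback laws that vanish at the origin and depend only on the output derivatives below the relative degree.

1. Every such law is realized, in an averaged sense and on compact sets, by a locally Lipschitz first-order output feedback. The controller depends on the plant only through Lipschitz bounds (Theorem 1).
2. Exponential stability and transient performance are recovered on compact sets (Theorem 2). They are recovered globally if the law is linear, the drift is globally Lipschitz and the input matrix is independent of the state. In general, the order cannot be lowered and Lipschitz regularity cannot be improved to $C^1$ (Proposition 1).
3. With resets into a finite set, one scalar replaces both the derivatives and an output-driven synergistic logic (Theorem 3). This gives semi-global velocity-free tracking on $SO(3)$ and $SE(3)$ from all initial attitudes (Corollary 2).

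The key idea is to use the motion of the output as a clock. As $y$ crosses a fine fixed pattern, the scalar is erased, charged and read. Each crossing yields one number that depends on the derivatives of $y$, and the plant averages the resulting control pulses. Several ingredients are classical: ridge approximation [16], differentiation by integration [17], Weierstrass series [18], and the averaging of rapidly alternating inputs, as in [15]. The idea of one scalar that is reset into a finite set comes from [1].

*Organization:* Sections II and III give the preliminaries and the problem. Sections IV–VI state the main results. Section VII constructs the controller, and Section VIII treats rigid-body tracking. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $\mathbb S^{p-1}$ is the unit sphere of $\mathbb R^p$. For $y\ne0$, let $\hat y=y/|y|$. A function is $C^{k,1}$ if its $k$-th derivative is Lipschitz. A *first-order controller* is a system

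$$\dot\theta=\varphi(y,\theta),\qquad u=h(y,\theta),\qquad \theta\in\mathbb R, \tag{1}$$

where $\varphi$ and $h$ are locally Lipschitz and vanish at $(0,0)$.

### B. Hybrid Systems Framework

Hybrid systems appear only in Sections VI and VIII, where solutions are understood as in [19]. Let $Q=\{0,\dots,\bar q\}$ and $\delta>0$, and let $V_q:\mathbb R^p\to\mathbb R$, $q\in Q$, be continuous with $V_q(0)=0$. Set $\mu(y,q)=V_q(y)-\min_{q'}V_{q'}(y)$. The associated *synergistic logic* [3] is

$$\dot q=0\ \text{ if }\mu(y,q)\le\delta,\qquad q^+\in\arg\min_{q'}V_{q'}(y)\ \text{ if }\mu(y,q)\ge\delta. \tag{2}$$

The plant state does not jump, so we write it as a function of $t$ alone.

## III. Problem Formulation

Fix $p\ge1$ and $r\ge2$, and put $k=r-1$. Consider a family $\mathcal P$ of plants

$$\dot x=f(t,x)+G(t,x)u,\qquad x=(x_1,\dots,x_r,\zeta),\qquad y=x_1\in\mathbb R^p, \tag{3}$$

whose first $k$ block equations are $\dot x_j=x_{j+1}$. Thus

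$$Y:=(x_1,\dots,x_r)=(y,\dot y,\dots,y^{(k)}).$$

The internal state $\zeta$ may be absent. The number of inputs is arbitrary, and no rank condition is imposed on $G$.

**Assumption 1.** Each $f$ is measurable in $t\ge0$, and $f(t,0)=0$. For every $R>0$ there is $L$ such that, for all plants in $\mathcal P$ and all $|x|,|x'|\le R$,

$$|f(t,x)-f(t,x')|\le L|x-x'|,\qquad |G(t,x)|\le L,$$
$$|G(t,x)-G(t',x')|\le L(|t-t'|+|x-x'|).$$

This class includes fully actuated and underactuated mechanical systems with measured configuration ($r=2$). It also includes elastic-joint robots with measured link positions ($r=4$) [20].

We are given a *nominal law* $u=\kappa(Y)$, with $\kappa\in C^1$ and $\kappa(0)=0$. The objective is to reproduce its effect with a controller (1). We speak of the *global case* when $\kappa$ is linear, $G$ is independent of $x$, and $L$ is independent of $R$.

## IV. Realization With a Single Scalar Variable

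We call (1) an *$(R,T,\eta)$-realization* of $\kappa$ if it has the following two properties. First, there is $\gamma\ge1/\eta$ such that its solutions satisfy

$$\tfrac{d}{dt}|\theta|\le-\gamma\,(|\theta|-2|y|)\quad\text{almost everywhere.} \tag{4}$$

Second, for every plant in $\mathcal P$ and every closed-loop solution on an interval $[t_0,t_1]$ with $t_1-t_0\le T$ and $\varrho:=\max_{[t_0,t_1]}(|x|+|\theta|)\le R$,

$$\left|\int_{t_0}^{t_1}G(t,x)\big(u-\kappa(Y)\big)\,dt\right|\le\eta\varrho. \tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\kappa\in C^1$ with $\kappa(0)=0$. For all $R,T,\eta>0$ there exists an $(R,T,\eta)$-realization of $\kappa$. In the global case one can take $R=\infty$, with $\varphi$ and $h$ globally Lipschitz.*

*Proof.* See Section VII and Appendix C.

**Remark 1.** The variable $\theta$ is not an estimate of $Y$, and $u(t)$ need not be close to $\kappa(Y(t))$. Only the integrated error is small. Since the bound (5) is proportional to the size of the solution, it will give exact convergence to the origin.

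## V. Output Feedback Design

Let $\mathcal X\ni0$ be a closed set that is forward invariant for all plants in $\mathcal P$ and all inputs. It may be the whole state space or, for instance, an embedded tangent bundle. Let $\Omega$ be a compact neighborhood of $0$ in $\mathcal X$.

**Assumption 2.** There are $c\ge1$ and $\lambda>0$ such that, for every plant in $\mathcal P$ and every $t_0\ge0$, each nominal solution $\bar x$ with $\bar x(t_0)\in\Omega$ satisfies

$$|\bar x(t)|\le c\,e^{-\lambda(t-t_0)}|\bar x(t_0)|,\qquad t\ge t_0. \tag{6}$$

For one autonomous plant with a locally exponentially stable nominal loop, this holds for every such $\Omega$ in the region of attraction. Put $c_1=5c+6$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every $\lambda'\in(0,\lambda)$ and $\eta>0$ there is a first-order controller with the following property. For every plant in $\mathcal P$, every solution with $x(t_0)\in\Omega$ and $|\theta(t_0)|\le1$ exists for all $t\ge t_0$ and satisfies*

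$$|x(t)|+|\theta(t)|\le c_1e^{-\lambda'(t-t_0)}\big(|x(t_0)|+|\theta(t_0)|\big), \tag{7}$$
$$|x(t)-\bar x(t)|\le\eta\, e^{-\lambda'(t-t_0)}\big(|x(t_0)|+|\theta(t_0)|\big), \tag{8}$$

*where $\bar x$ is the nominal solution with $\bar x(t_0)=x(t_0)$. In the global case, if (6) holds for all initial states, a globally Lipschitz controller gives (7) and (8) for all initial conditions.*

*Proof.* See Appendix D.

**Corollary 1.** *(a) Let $p,r,L$ and $\lambda'>0$ be given. One globally Lipschitz first-order controller globally exponentially stabilizes, with rate $\lambda'$, all plants $y^{(r)}=f_r(t,Y)+u$ in which $f_r$ is measurable in $t$, $L$-Lipschitz in $Y$, and zero at $Y=0$.*

*(b) Every minimal, strictly proper, minimum-phase linear plant with one input and one output is globally exponentially stabilized by a globally Lipschitz first-order controller.*

The next proposition records that the order and the regularity are sharp. Its arguments are standard.

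**Proposition 1.** *Consider the scalar plant $y^{(r)}=u$ with $r\ge2$. No locally Lipschitz static law $u=h(y)$ makes the origin asymptotically stable. Every time-invariant $C^1$ output feedback that makes the closed-loop origin locally exponentially stable has order at least $r-1$.*

*Proof of Corollary 1 and Proposition 1.* See Appendix E.

**Remark 2.** The restriction to compact sets cannot be removed for general nonlinear plants. The plant $\ddot y=\dot y^3+u$ is not globally stabilizable by continuous dynamic output feedback of any order [21].

## VI. Hybrid Feedback With a Single Scalar Variable

Now let the nominal law be $u=\kappa_q(Y)$, where $q$ obeys (2), $\kappa_q\in C^1$ and $\kappa_q(0)=0$. Put

$$R=c_1\big(1+\max_\Omega|x|\big),\qquad\Theta=\{4Rq:q\in Q\},$$

and let $(\varphi_q,h_q)$ be a realization of $\kappa_q$. If $\operatorname{dist}(\theta,\Theta)\le3R/2$, then $\theta$ has a unique decomposition $\theta=4Rq+\vartheta$ with $|\vartheta|\le3R/2$. Consider the controller

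$$\begin{cases}\dot\theta=\varphi_q(y,\vartheta),\quad u=h_q(y,\vartheta),&\mu(y,q)\le\delta,\\[2pt] \theta^+\in\{4Rq':q'\in\arg\min_{q''}V_{q''}(y)\},&\mu(y,q)\ge\delta.\end{cases} \tag{9}$$

All points with $\operatorname{dist}(\theta,\Theta)\ge3R/2$ are added to the jump set. The solutions considered below never reach them.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\mathcal P$ is compact for locally uniform convergence of $(f,G)$. Suppose that all nominal hybrid solutions starting in $\Omega\times Q$ satisfy Assumption 2. For every $\lambda'\in(0,\lambda)$ and $\eta>0$, the realizations can be chosen so that every maximal solution of (3), (9) starting in $\Omega\times\Theta$ is complete, has finitely many jumps, and satisfies*

$$|x(t)|\le(c+\eta)e^{-\lambda't}|x(0)|. \tag{10}$$

*Moreover, $\theta$ converges exponentially to a point of $\Theta$.*

*Proof.* See Appendix F.

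## VII. Construction of the Controller

If $R<\infty$, we modify $\kappa$ outside the ball of radius $R$ so that its derivative is bounded. Let $K_0$ be a bound for this derivative, and put $\kappa^\circ(y)=\kappa(y,0,\dots,0)$.

### A. Quantities That a Scalar Can Measure

For $y\neq0$, define

$$z=(z_0,\dots,z_p)=(\log|y|,\hat y),\qquad J=(\dot y,\dots,y^{(k)})/|y|.$$

The derivatives $\dot z,\dots,z^{(k)}$ are polynomials in $(\hat y,J)$. Together with $\hat y$, they determine $J$. Also, $|\dot z|=|\dot y|/|y|$.

A *clock* is one of the $2(p+1)$ functions $s=\pm z_b$. Consider a curve with $\dot s>0$ at a point where $s=s_0$. Use $s$ as the parameter of the curve, and set

$$P(s)=e^{z_0(s)-z_0(s_0)}\,\frac{dt}{ds}.$$

Let $m_s$ be the vector of the coefficients $m^j$ and $m^{b,j}$, $0\le b\le p$, in the expansions

$$\begin{aligned}P(s)&=\sum_{j=0}^{k-1}m^j(s-s_0)^j+O(|s-s_0|^k),\\ (z_b(s)-z_b(s_0))P(s)&=\sum_{j=1}^{k}m^{b,j}(s-s_0)^j+O(|s-s_0|^{k+1}).\end{aligned} \tag{11}$$

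These expansions hold for $C^{k,1}$ curves. By the chain rule, their coefficients are polynomials in $1/\dot s$ and $\dot z,\dots,z^{(k)}$, and $m^0=1/\dot s$. For an integer $n\ge1$, define

$$\tilde m_s=\begin{cases}e^{-n/\dot s}\,m_s,&\dot s>0,\\0,&\dot s\le0.\end{cases}$$

This is a continuous function of $(\hat y,J)$. The next lemma approximates $\kappa$ by a sum in which each term needs only one linear functional of one vector $\tilde m_s$.

**Lemma 1.** *There is a constant $K$ with the following property. For every $n\ge1$ there are finitely many clocks $s_a$, vectors $\ell_a$ and functions*

$$F_a(y,v)=C_a(|y|,\hat y)\,[\cos(v+\beta_a)-\cos\beta_a],$$

*with $C_a$ a vector-valued polynomial and $\beta_a\in\mathbb R$, such that*

$$\kappa^n(Y):=\kappa^\circ(y)+|y|\sum_aF_a\big(y,\ell_a^\top\tilde m_{s_a}\big), \tag{12}$$

*extended by zero at $y=0$, satisfies $|\kappa^n(Y)|\le K|Y|$ for $|Y|\le R$. If in addition $y\neq0$ and $|J|\le n$, then*

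$$|\kappa^n(Y)-\kappa(Y)|\le\frac{|y|}{n}+K_0\,|(\dot y,\dots,y^{(k)})|\,\mathbf 1_{\{n|\dot y|<|y|\}}. \tag{13}$$

*If $\kappa$ is linear, one can take $R=\infty$ and $C_a$ independent of $|y|$.*

*Proof.* See Appendix A.

### B. Time Sharing Without Time

The terms of (12) must take turns in using $\theta$. The turns are assigned by a function of $z$ whose level sets are crossed by every moving $C^{1,1}$ curve. With $[j]$ denoting $j$ modulo $p+1$, let

$$g(z)=\sum_{j\ge1}(j!)^{-3}\cos\big(2\pi(j!)^2z_{[j]}\big).$$

This function is $C^1$ and has period one in each variable.

**Lemma 2.** *For every $C^{1,1}$ curve $z$, one has $\frac{d}{dt}g(z(t))\ne0$ at almost every $t$ with $\dot z(t)\ne0$.*

*Proof.* See Appendix B.

### C. The Controller

Fix $n$ and the data of Lemma 1. Choose smooth functions of period 8 whose restrictions to $[0,8]$ are as follows.

| Function | Support in | Requirement | Role |
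|---|---|---|---|
| $d_1$ | $(0,1)$ | $0\le d_1\le1$, $d_1\not\equiv0$ | erases $\theta$ |
| $w_0,\dots,w_k$ | $(1,2)$ | $\int_1^2\sigma^iw_j\,d\sigma=\delta_{ij}$ for $0\le i\le k$ | extract $m_s$ |
| $d_2$ | $(2,3)$ | $d_2\ge0$, $\int_2^3d_2=n$ | supplies $e^{-n/\dot s}$ |
| $d_3$ | $(3,8)$ | $0\le d_3\le1$, $d_3=1$ on $[4,7]$ | erases stale readings |
| $\rho$ | $(5,6)$ | mean one over a period | reads $\theta$ |

Next, choose smooth functions $\pi_0,\pi_1,S_0,S_1$ of period one such that $\pi_0+\pi_1=1$ and $S_i'=1$ on a neighborhood of $\operatorname{supp}\pi_i$. Thus $S_0$ and $S_1$ are two shifted, smoothed sawtooth functions. For $\iota\in\{0,1\}^{p+1}$, put $\Pi_\iota(z)=\prod_b\pi_{\iota_b}(z_b)$, so that $\sum_\iota\Pi_\iota=1$.

For each pair $\alpha=(a,\iota)$, choose smooth functions $\chi_\alpha$ and $\bar\chi_\alpha$ of period one. We require that $\chi_\alpha$ has mean one, that $0\le\bar\chi_\alpha\le1$, that $\bar\chi_\alpha=1$ near $\operatorname{supp}\chi_\alpha$, and that the $\bar\chi_\alpha$ have pairwise disjoint supports.

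Finally, let $N$ be a large integer and $\varepsilon=1/(8N^4)$. Index the entries of $\ell_a$ like those of $m_s$, and define

$$D=\varepsilon^{-2}d_1+\varepsilon^{-1}d_2+\varepsilon^{-7/8}d_3,$$

$$W_\alpha(z)=\sum_{j=0}^{k-1}\varepsilon^{k-j}\ell_a^j\,w_j\!\left(\frac{s_a}{\varepsilon}\right)+\sum_{j=1}^k\sum_{b=0}^p\varepsilon^{k-j}\ell_a^{b,j}\,w_j\!\left(\frac{s_a}{\varepsilon}\right)\frac{S_{\iota_b}(Nz_b)}{N}.$$

With $\bar\theta$ denoting the projection of $\theta$ onto $[-|y|,|y|]$, the controller is

$$\dot\theta=-\varepsilon^{-2}(\theta-\bar\theta)+\sum_\alpha\bar\chi_\alpha\big(N^2g(z)\big)\Big[|y|W_\alpha(z)-D\Big(\frac{s_a}{\varepsilon}\Big)\bar\theta\Big], \tag{14}$$

$$u=\kappa^\circ(y)+|y|\sum_\alpha\chi_\alpha\big(N^2g(z)\big)\,\Pi_\iota(Nz)\,\rho\Big(\frac{s_a}{\varepsilon}\Big)\,F_a\Big(y,\frac{\bar\theta}{\varepsilon^r|y|}\Big). \tag{15}$$

Both sums are set to zero at $y=0$. Theorem 1 is obtained by taking $n$ large and then $N$ large.

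**Remark 3.** This is an existence result. The proof gives no bound on $n$ or $N$. The input oscillates rapidly and may be much larger than the nominal input, and the sensitivity to measurement noise should be expected to be severe.

## VIII. Velocity-Free Tracking on $SO(3)$ and $SE(3)$

Let the configuration space be $SO(3)$ or $SE(3)$, with tracking errors $X_e=X_r^{-1}X$ and $\xi_e=\xi-\mathrm{Ad}_{X_e}^{-1}\xi_r$. Apply the input $\Upsilon+u$, where $\Upsilon$ is the feedforward term of [1]. This term uses the inertia, the reference and $X_e$, but not $\xi$. The error dynamics take the form

$$\dot X_e=X_e\xi_e^\wedge,\qquad\mathbb I\dot\xi_e=\Sigma(X_e,\xi_e,\xi_r)\xi_e+u, \tag{16}$$

where $\Sigma$ is polynomial in its arguments and $\xi_e^\top\Sigma\xi_e=0$.

On $SO(3)$, let $\{V_q\}$ be a smooth centrally synergistic family with nondegenerate minima, such as that of [4]. Thus each $V_q$ is positive definite about the identity, and $\mu>\delta$ at its other critical points. On $SE(3)$, add half the squared position error to each $V_q$. With $\nabla$ denoting the left-trivialized gradient, the full-state law is

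$$u=-k_X\nabla V_q(X_e)-k_\xi\xi_e,\qquad k_X,k_\xi>0. \tag{17}$$

Put $y=X_e-I$ and $x=(y,\dot y)$, and let $\mathcal X$ be the embedded tangent bundle.

**Corollary 2.** *Fix a compact set of positive definite inertia matrices, bounds on $|\xi_r|$ and $|\dot\xi_r|$, and a compact neighborhood $\Omega$ of $0$ in $\mathcal X$, which may include all attitudes. Then (2), (16), (17) satisfy (6) for some $c$ and $\lambda$. For every $\lambda'\in(0,\lambda)$ and $\eta>0$, there is one controller (9) that measures only $X_e$, has the single state $\theta\in\mathbb R$, and achieves (10) with finitely many jumps from $\Omega\times\Theta$, for all these inertias and references.*

*Proof.* See Appendix G.

## IX. Conclusion

For control-affine plants with Lipschitz data, one scalar state can replace all output derivatives below the relative degree, with arbitrarily small loss of exponential performance on compact sets. For chains of integrators the result is global, so the classical lower bound $r-1$ on the controller order depends on differentiability. With resets, the same scalar also removes the topological obstruction on $SO(3)$ and $SE(3)$. Two problems remain open. One is to treat nominal laws that need unmeasured internal states. The other is to quantify the trade-off between controller order and noise sensitivity.

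## Appendix

### A. Proof of Lemma 1

Let $\mathcal K$ be the compact set of triples $(\nu,\hat y,J)$ with $\nu\in[0,R]$, $\hat y\in\mathbb S^{p-1}$ and $|J|\le n$. Here $\nu$ stands for $|y|$. On $\mathcal K$, define the continuous function

$$\Phi=\min\{1,n|\dot z|\}\int_0^1\kappa'(\nu\hat y,\tau\nu J)\,(0,J)\,d\tau .$$

Then $|y|\Phi=\min\{1,n|\dot z|\}(\kappa-\kappa^\circ)$ and $|\Phi|\le K_0|J|$. For each clock, put

$$\Phi_s=\Phi\,\max\{\dot s,0\}^2/|\dot z|^2,$$

with $\Phi_s=0$ where $\dot z=0$. These functions are continuous, their sum is $\Phi$, and $\Phi_s=0$ where $\dot s\le0$.

We claim that $\Psi_s:(\nu,\hat y,J)\mapsto(\nu,\hat y,\tilde m_s)$ is injective on $\mathcal K\cap\{\dot s>0\}$. On this set $\dot s\le n$. The first entry of $\tilde m_s$ is $e^{-n/\dot s}/\dot s$, which is positive and strictly increasing in $\dot s\in(0,n]$. Hence $\tilde m_s$ determines $\dot s$, and then $m_s$. Dividing the two expansions in (11) determines $z(s)-z(s_0)$ to order $k$. The first expansion then determines $dt/ds$ to order $k-1$. By inversion and composition we obtain $\dot z,\dots,z^{(k)}$, and hence $J$. This proves the claim.

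Thus $\Phi_s$ is constant on the fibers of $\Psi_s$. By compactness, $\Phi_s=H_s\circ\Psi_s$ for a continuous $H_s$ on $\Psi_s(\mathcal K)$. Taking $J=0$ shows that $H_s(\nu,\hat y,0)=0$.

Embed the bounded range of $\tilde m_s$ in a torus of large period. By Tietze's theorem, $H_s$ extends continuously to the product of $[0,R]\times\mathbb S^{p-1}$ with this torus, with $|H_s|\le K_0n$. By the Stone–Weierstrass theorem, it is within $1/(4(p+1)n)$ of a trigonometric polynomial in $\tilde m_s$ whose coefficients are polynomials in $(\nu,\hat y)$. Subtracting the value of that polynomial at $\tilde m_s=0$ at most doubles the error, and gives terms of the form $F_a(y,\ell_a^\top\tilde m_s)$.

Summing over the clocks gives (13), and the bound $|\kappa^n|\le K|Y|$ when $|J|\le n$. When $|J|>n$, we have $n|y|<|Y|$. The approximation holds on the whole torus, so in this case

$$|\kappa^n|\le\big(K_0+2(p+1)K_0n+1\big)|y|\le K|Y|,$$

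with $K$ independent of $n$. If $\kappa$ is linear, $\Phi$ does not depend on $\nu$, and this variable can be omitted. ∎

### B. Proof of Lemma 2

Work on a compact interval, and put

$$B(t)=\frac{d}{dt}g(z(t))=-2\pi\sum_{j\ge1}\frac{\dot z_{[j]}}{j!}\sin\big(2\pi(j!)^2z_{[j]}\big).$$

The $j$-th term is bounded by $C/j!$ and has Lipschitz constant at most $Cj!$.

Let $t_0$ be an interior point with $B(t_0)=0$ and $v:=\dot z_b(t_0)\ne0$ for some $b$. For $[j]=b$, put $\omega_j=2\pi(j!)^2z_b(t_0)$. Subtracting $B(t_0)$ term by term gives, uniformly for $|\tau|\le1$,

$$j!\,B\big(t_0+\tau/(j!)^2\big)=-2\pi v\,[\sin(\omega_j+2\pi v\tau)-\sin\omega_j]+O(1/j).$$

Indeed, the earlier terms contribute at most $C\sum_{i<j}i!/j!$, and the later terms at most $2C\sum_{i>j}j!/i!$.

Along a subsequence, $\omega_j$ converges modulo $2\pi$. The right-hand side then converges uniformly to a function with finitely many zeros in $[-1,1]$. Along this subsequence, the proportion of the interval $|t-t_0|\le(j!)^{-2}$ on which $B=0$ therefore tends to zero. So $t_0$ is not a density point of $\{B=0\}$. The lemma follows from Lebesgue's density theorem. ∎

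### C. Proof of Theorem 1

We use the following elementary averaging fact.

**Lemma 3.** *Let $I$ be a compact interval, and let $\chi$ be continuous and periodic with mean one. Suppose that $\phi_N\to\phi$ in $C^1(I)$, that $\omega_N\to\infty$, and that the functions $b_N$ are uniformly bounded with Lipschitz constants $o(\omega_N)$. If $A$ is continuous and vanishes almost everywhere on $\{\dot\phi=0\}$, then*

$$\int_I\big(\chi(\omega_N\phi_N)-1\big)\,b_NA\,dt\to0.$$

*Proof.* The function $A$ is an $L^1$ limit of functions $\beta\dot\phi$ with $\beta\in C^1$, so it suffices to treat those. Replacing $\dot\phi$ by $\dot\phi_N$ changes the integral by $o(1)$. Since $\chi-1$ has a bounded primitive, integration by parts bounds the remaining integral by $C(1+\operatorname{Lip}b_N)/\omega_N$. ∎

*Step 1: Regularity.* Each summand in (14) and (15) has the form $|y|H(|y|,z,\bar\theta/|y|)$, where $H$ is locally Lipschitz and periodic in $z_0$. The gradients of $z$ and $\bar\theta/|y|$ with respect to $(y,\theta)$ are $O(1/|y|)$. Hence the summands have bounded gradients for bounded $y\neq0$, and they tend to zero as $y\to0$. The controller is therefore locally Lipschitz. In the global case $H$ does not depend on its first argument, and the controller is globally Lipschitz.

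For fixed $n$, we have $|W_\alpha|\le C$ and $|u|+|\kappa^n|\le C|y|$ for $|y|\le R$, with $C$ independent of $N$. By (14),

$$\tfrac d{dt}|\theta|\le-\varepsilon^{-2}(|\theta|-|y|)+C|y|.$$

This gives (4) with $\gamma=\varepsilon^{-2}$ for large $N$. For large $N$ we also have $D\le\varepsilon^{-2}$, and hence

$$\tfrac d{dt}|\theta|\le-D(s_a/\varepsilon)\,|\theta|\qquad\text{whenever }\bar\chi_\alpha=1\text{ and }W_\alpha=0. \tag{18}$$

*Step 2: Normalization.* Keep $n$ fixed. In Steps 2–4 we prove that

$$\sup\ \frac1\varrho\left|\int_{t_0}^{t_1}G\,\big(u-\kappa^n(Y)\big)\,dt\right|\longrightarrow0\quad\text{as }N\to\infty. \tag{19}$$

The supremum is over all plants and solutions admitted in (5) with $\varrho>0$. The case $\varrho=0$ of (5) is trivial.

Suppose that (19) fails, and choose a sequence of solutions witnessing this. Shift their intervals to start at zero. Divide each solution and its input by the integer power of $e$ that lies in $[\varrho,e\varrho)$. This shifts $z_0$ by an integer, so (14) is unchanged. In the sums in (12) and (15), only the first argument of $C_a$ is rescaled. The scale factors converge along a subsequence, or are irrelevant in the global case.

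The normalized states are bounded by one and uniformly Lipschitz. The functions $t\mapsto G(t,x(t))$ are also uniformly bounded and Lipschitz. After passing to a subsequence, the interval lengths converge, and these functions and the states converge uniformly on compact subsets of the open limit interval.

The normalized integrand in (19) is bounded by $C|y|$. Hence the set where the limit output vanishes contributes nothing in the limit. It suffices to prove that the integral tends to zero on each compact interval $I$, interior to the limit interval, on which the limit output is nonzero. Near such an $I$, the normalized $|y|$ is bounded below, the curves $z$ are bounded in $C^{k,1}$, and they converge in $C^k$.

*Step 3: The reading.* Fix $\alpha=(a,\iota)$ and write $s=s_a$. We claim that, uniformly over the times $t\in I$ at which $\chi_\alpha(N^2g(z))\,\Pi_\iota(Nz)\,\rho(s/\varepsilon)\ne0$,

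$$\frac{\bar\theta(t)}{\varepsilon^r|y(t)|}=\ell_a^\top\tilde m_s(t)+o(1). \tag{20}$$

On the window $[t-20\varepsilon^{3/4},t]$, both $z$ and $\dot s$ vary by $O(\varepsilon^{3/4})=O(N^{-3})$. For large $N$, it follows that $\bar\chi_\alpha(N^2g(z))=1$ and $S'_{\iota_b}(Nz_b)=1$ throughout the window. Write $s=s_0+\varepsilon\sigma$, where $s_0\in8\varepsilon\mathbb Z$ and $\sigma(t)\in(5,6)$. There are three cases.

(i) Suppose that $|\dot s(t)|\le\varepsilon^{1/4}$. During the last $\varepsilon^{3/4}/2$ units of time we have $|\dot s|\le2\varepsilon^{1/4}$, so $\sigma\in[4,7]$. By (18), $|\theta(t)|\le\exp(-\varepsilon^{-1/8}/2)$. The left side of (20) tends to zero, and so does $\tilde m_s(t)$.

(ii) Suppose that $\dot s(t)<-\varepsilon^{1/4}$. Then $\dot s<-\varepsilon^{1/4}/2$ on the window, so within it $\sigma$ has decreased from $9$ to $\sigma(t)$. Along this path $W_\alpha=0$. The speed is bounded, so the passage through $(8,9)$ contributes at least $c_0/\varepsilon$ to $\int D\,dt$, for some $c_0>0$. By (18), $|\theta(t)|\le e^{-c_0/\varepsilon}$. Since $\tilde m_s(t)=0$, (20) holds.

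(iii) Suppose that $\dot s(t)>\varepsilon^{1/4}$. Within the window, $\sigma$ has increased from $0$, at a time $t_*$, to $\sigma(t)$. With $v=\dot s(t_*)$, we have $\dot s=v(1+O(\varepsilon^{1/2}))$ along this path. As in (ii), $|\theta|\le e^{-c_0/\varepsilon}$ when $\sigma=1$. From then on $|\theta|=O(\varepsilon^{3/4})<|y|$, so $\bar\theta=\theta$. Since $|y|\,dt=|y(t_*)|P\,ds$, integration of (14) gives

$$\theta\big|_{\sigma=2}=\varepsilon|y(t_*)|\int_1^2W_\alpha\,P(s_0+\varepsilon\sigma)\,d\sigma+O(e^{-c_0/\varepsilon}).$$

By the chain rule, the coefficients and the remainder constants in (11) are $O(v^{-M})$, where $M$ depends only on $k$. The moment conditions on $w_j$ therefore give

$$\begin{aligned}\varepsilon^{-j}\int_1^2w_jP\,d\sigma&=m^j+O(\varepsilon v^{-M}),&&0\le j<k,\\ \varepsilon^{-k}\int_1^2w_kP\,d\sigma&=O(v^{-M}),\\ \varepsilon^{-j}\int_1^2w_j\,(z_b-z_b(t_*))P\,d\sigma&=m^{b,j}+O(\varepsilon v^{-M}),&&1\le j\le k.\end{aligned}$$

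On the window, $S_{\iota_b}(Nz_b)/N$ equals $z_b-z_b(t_*)$ plus a constant of size $O(1/N)$. As $k+1=r$, we obtain

$$\theta\big|_{\sigma=2}=\varepsilon^r|y(t_*)|\,\big[\ell_a^\top m_s(t_*)+O(v^{-M}/N)\big].$$

From $\sigma=2$ until time $t$, equation (14) reads $\dot\theta=-D\theta$, and

$$\int D\,dt=\int_2^{\sigma(t)}\frac{d_2+\varepsilon^{1/8}d_3}{\dot s}\,d\sigma=\frac{n+o(1)}{v}.$$

For bounded $v>0$, the function $v^{-M}e^{-n/(2v)}$ is bounded, and $v^{-M}|e^{-(n+o(1))/v}-e^{-n/v}|\to0$ uniformly. Hence

$$\theta(t)=\varepsilon^r|y(t_*)|\,\big[\ell_a^\top\tilde m_s(t_*)+o(1)\big].$$

Finally, $t-t_*\to0$, and $\tilde m_s$ is uniformly continuous on bounded sets of $(\hat y,J)$. We may therefore replace $t_*$ by $t$, which proves (20).

*Step 4: Averaging.* Let $A_a$ be the uniform limit on $I$ of the normalized term $G|y|F_a(y,\ell_a^\top\tilde m_{s_a})$. It is continuous. Since $F_a(y,0)=0$, it vanishes wherever the limit curve has $\dot s_a\le0$. By (20), the term of $G(u-\kappa^\circ)$ with index $\alpha$ equals

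$$\chi_\alpha(N^2g(z))\,\Pi_\iota(Nz)\,\rho(s_a/\varepsilon)\,A_a+o(1)$$

uniformly on $I$.

Apply Lemma 3 with $\chi=\rho$, $\phi_N=s_a$, $\omega_N=1/\varepsilon$ and $b_N=\chi_\alpha\Pi_\iota$, whose Lipschitz constant is $O(N^2)$. This replaces $\rho$ by one in the integral, up to $o(1)$.

Apply it again with $\chi=\chi_\alpha$, $\phi_N=g(z)$, $\omega_N=N^2$ and $b_N=\Pi_\iota$, whose Lipschitz constant is $O(N)$. The hypothesis on $A_a$ holds by Lemma 2, because the limit curve is $C^{1,1}$ and $A_a=0$ where $\dot z=0$. This replaces $\chi_\alpha$ by one.

Since $\sum_\iota\Pi_\iota=1$, the integral of $G(u-\kappa^\circ)$ over $I$ tends to $\sum_a\int_IA_a\,dt$. By (12), so does the integral of $G(\kappa^n-\kappa^\circ)$. This proves (19).

*Step 5: Passage from $\kappa^n$ to $\kappa$.* For each $n$, choose $N$ so that (4) holds with $\gamma\ge n$ and the supremum in (19) is at most $1/n$. It remains to show that, for any sequence of admitted solutions of these controllers,

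$$\frac1\varrho\int_{t_0}^{t_1}|\kappa^n(Y)-\kappa(Y)|\,dt\to0\quad\text{as }n\to\infty. \tag{21}$$

Applying the bound $1/n$ on subintervals gives

$$x(t)=x(t_0)+\int_{t_0}^t(f+G\kappa^n)\,d\tau+E(t),\qquad|E(t)|\le\varrho/n.$$

Since $|\kappa^n|\le K|Y|$, the function $(x-E)/\varrho$ has a Lipschitz constant independent of $n$. After shifting time, every subsequence therefore has a further subsequence along which $x/\varrho$ converges locally uniformly on the open limit interval to a Lipschitz function. This limit still satisfies $\dot x_j=x_{j+1}$ for $j\le k$.

The derivative of a Lipschitz function vanishes almost everywhere on the zero set of that function. At almost every time, the limit thus satisfies one of the following:

- $Y=0$;
- $y\ne0$ and $\dot y\ne0$;
- $y\ne0$ and $\dot y=\dots=y^{(k)}=0$.

In the first case, $|\kappa^n-\kappa|/\varrho\to0$ because $|\kappa^n-\kappa|\le(K+K_0)|Y|$. In the other two cases this follows from (13). Dominated convergence gives (21). Hence (5) holds for all large $n$. ∎

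### D. Proof of Theorem 2

Assume that $\eta\le1/2$. Choose $\lambda''\in(\lambda',\lambda)$, and let $R=c_1(1+\max_\Omega|x|)$. Take $T$ so large that

$$c_1e^{-\lambda T}\le e^{-\lambda''T},\qquad(c+c_1)e^{-\lambda''T}\le\eta e^{-\lambda'T},\qquad Re^{-\lambda T}\le1,$$

and $\mathcal X\cap\{|x|\le Re^{-\lambda T}\}\subset\Omega$. Let $L_1$ be a common Lipschitz constant in $x$ of the nominal vector fields on $|x|\le R$. Take any $(R,T,\eta_0)$-realization with

$$1/\eta_0\ge2\lambda,\qquad \eta_0c_1e^{L_1T}\le\eta e^{-\lambda T}.$$

Measure time from $t_0$, and put $\Delta=|x(0)|+|\theta(0)|$. If $\Delta=0$, the solution is zero by uniqueness. Otherwise, as long as $t\le T$ and $|x-\bar x|\le e^{-\lambda T}\Delta$, we have $|x(t)|\le(c+1)e^{-\lambda t}\Delta$. Then (4) with $\gamma\ge2\lambda$ gives $|\theta(t)|\le(4c+5)e^{-\lambda t}\Delta$. Hence

$$|x(t)|+|\theta(t)|\le c_1e^{-\lambda t}\Delta\le R. \tag{22}$$

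By (5) and Gronwall's inequality,

$$|x(t)-\bar x(t)|\le\eta_0c_1e^{L_1T}\Delta\le\eta e^{-\lambda T}\Delta. \tag{23}$$

This is strictly stronger than the assumed bound, so (22) and (23) hold on all of $[0,T]$.

At time $T$ we have $x\in\Omega$, $|\theta|\le1$ and $|x|+|\theta|\le e^{-\lambda''T}\Delta$. Iteration gives $|x(t)|+|\theta(t)|\le c_1e^{-\lambda''t}\Delta$ for all $t\ge0$, which implies (7). For $t\le T$, (8) follows from (23). For $t\ge T$, it follows from $|x-\bar x|\le(c+c_1)e^{-\lambda''t}\Delta$ and the choice of $T$.

In the global case, take $R=\infty$ and omit the conditions on $Re^{-\lambda T}$. The nominal vector fields are globally Lipschitz, and the same argument applies. ∎

### E. Proof of Corollary 1 and Proposition 1

For $r=1$, both parts of the corollary follow from high-gain static feedback, together with $\dot\theta=-\gamma\theta$ for large $\gamma$. Let $r\ge2$.

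For (a), choose a Hurwitz polynomial $s^r+\sum_{j<r}a_js^j$, and let $\kappa=-\sum_ja_j\omega^{r-j}y^{(j)}$ with $\omega\ge1$. The vector $Z=(y^{(j)}/\omega^j)_{j<r}$ satisfies $\dot Z=\omega AZ+d$, where $A$ is a fixed Hurwitz matrix and $|d|\le L|Z|$. For large $\omega$, a quadratic Lyapunov function gives (6) globally with $\lambda>\lambda'$. Now apply the global case of Theorem 2.

For (b), write the plant in the normal form (3), with $r$ its relative degree. If $b(s)$ is a Hurwitz polynomial of degree $r-1$, the output $b(d/dt)y$ is minimum phase with relative degree one. A sufficiently large proportional feedback of this output, with the appropriate sign, is stabilizing. It is linear in $Y$, so Theorem 2 applies.

For the proposition, static feedback gives a vector field with zero divergence. Its flow preserves volume, so it has no asymptotically stable equilibrium.

For a $C^1$ controller of order $d$, differentiating the flow at the origin shows that exponential stability forces a Hurwitz linearization. Its characteristic polynomial is $s^ra(s)-b(s)$, where $a$ is monic of degree $d$ and $\deg b\le d$. If $d<r-1$, the coefficient of $s^{r-1}$ is zero, so the polynomial is not Hurwitz. ∎

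### F. Proof of Theorem 3

Assume that $\eta\le1$, and use $(R,i,1/i)$-realizations of the $\kappa_q$. We show that every sufficiently large $i$ works.

Choose $\varrho_0\in(0,1]$ such that $\mathcal X\cap\{|x|\le\varrho_0\}\subset\Omega$, and such that $\mu(y,q)<\delta$ for all $q$ and all $|y|\le\varrho_0$. Nominal solutions starting in $\mathcal X\cap\{|x|\le\varrho_0/c\}$ never jump. So each $\kappa_q$ satisfies Assumption 2 on that set.

Put $\varrho_1=\varrho_0/c_1$. By Appendix D, the following holds for large $i$. If $|x(t_1)|+|\vartheta(t_1)|\le\varrho_1$, then no further jump occurs, and

$$|x(t)|\le(c+\eta)e^{-\lambda'(t-t_1)}\big(|x(t_1)|+|\vartheta(t_1)|\big),\qquad t\ge t_1. \tag{24}$$

Since $\vartheta(0)=0$, this proves (10) when $|x(0)|\le\varrho_1$.

Now let $|x(0)|\ge\varrho_1$. Choose $T$ with $Re^{-\lambda T}\le\varrho_1$ and $c_1e^{-\lambda T}\le e^{-\lambda'T}$. We claim that, for large $i$,

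$$|x(t)|<(c+\eta)e^{-\lambda t}|x(0)|\quad\text{on }[0,T]. \tag{25}$$

Otherwise, take a sequence of solutions with $i\to\infty$, each stopped at the first time of equality. Jumps reset $\vartheta$ to zero, so (4) gives, as in (22),

$$|x(t)|+|\vartheta(t)|\le c_1e^{-\lambda t}|x(0)|\le R. \tag{26}$$

Between consecutive jumps, $\mu$ rises from $0$ to $\delta$. Since $|\dot y|\le R$ and $\mu$ is uniformly continuous on bounded sets, the number of jumps is bounded independently of $i$.

Apply (5) on each flow interval. The solutions then satisfy the nominal integral equation up to an error that tends to zero uniformly. Along a subsequence, the sequence of modes is fixed, and the plants, the jump times, the stopping times and the states converge. The conditions in (2) are closed, so the limit is a nominal hybrid solution of a plant in $\mathcal P$. It starts at a nonzero point of $\Omega$ and attains equality in (25). This contradicts (6) and proves the claim.

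Thus (25) and (26) hold on $[0,T]$, with finitely many jumps. Applying (24) at $t_1=T$ gives (10) and excludes later jumps. Maximal solutions are complete because they are bounded and the closed flow and jump sets cover the state space. Finally, (4) and (10) imply that $\vartheta\to0$ exponentially. ∎

### G. Proof of Corollary 2

On $\mathcal X$, the velocity $\xi_e$ is a polynomial in $(y,\dot y)$, because the inverse of a rotation is its transpose. Hence (16) extends to a polynomial system of the form (3) with $r=2$, for which $\mathcal X$ is invariant and $f(t,0)=0$. It depends on $t$ only through $\xi_r$. Assumption 1 holds, and the family is compact by the Arzelà–Ascoli theorem. Extend $V_q$ and (17) smoothly to the ambient spaces.

Estimate (6) follows from the argument of [1, Proposition 1], which we recall. The energy $\mathcal L=k_XV_q+\frac12\xi_e^\top\mathbb I\xi_e$ satisfies $\dot{\mathcal L}=-k_\xi|\xi_e|^2$ and drops by at least $k_X\delta$ at each jump. All nominal solutions from $\Omega\times Q$ therefore remain in one compact set.

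On that set, $V_q$ is comparable to $|y|^2$, and $|\nabla V_q|\le C|y|$. On its intersection with the flow set we also have $|\nabla V_q|\ge|y|/C$, because the minimum is nondegenerate and the flow set contains no other critical point. Along flows,

$$\tfrac d{dt}\big(\xi_e^\top\mathbb I\nabla V_q\big)\le-\tfrac12k_X|\nabla V_q|^2+C|\xi_e|^2.$$

For small $\epsilon>0$, the function $\mathcal L+\epsilon\,\xi_e^\top\mathbb I\nabla V_q$ is thus comparable to $|x|^2$, decays exponentially along flows, and does not increase at jumps. All constants are uniform over the family. This gives (6), and Theorem 3 applies. ∎
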